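# Near-Optimal Batch Gaussian Process Optimization with Little Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much batch *Bayesian optimization* (BO) can gain by optimizing the $q$ inputs of a batch jointly instead of one at a time. We consider acquisition functions that reward the best member of a batch, such as *multi-points expected improvement* ($q$-EI), noisy EI, and $q$-UCB, for which greedy selection is known to attain a $1-1/e$ fraction of the optimum. We prove that, for every Gaussian process posterior, the greedy batch is within $O(L/\sqrt{\log q})$ of the optimum, where $L$ is proportional to the largest posterior standard deviation. For $q$-EI, its worst-case relative loss is $\Theta(\min\{1,\log(2/p)/\log q\})$ against batches whose inputs each improve on the incumbent with probability at least $p$. When the inputs are chosen by agents with separate domains, optimizing only $B$ of them jointly gives error $O(L/\sqrt{\log B})$ for every batch size. This yields a polynomial-time approximation scheme under arbitrary correlations. Under standard complexity assumptions, both additive rates are optimal for this class of acquisition functions.

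## 1. Introduction

*Bayesian optimization* (BO) searches for the maximum of an expensive black-box function by maintaining a *Gaussian process* (GP) belief and querying inputs that maximize an acquisition function. When $q$ evaluations can run in parallel, the acquisition function scores a whole batch, and maximizing it becomes a combinatorial problem.

Batch BO algorithms handle this problem in two ways. Some optimize the batch jointly, at a cost that grows quickly with $q$ (Chevalier & Ginsbourger, 2013; Wu & Frazier, 2016). Others build it greedily (Contal et al., 2013; Desautels et al., 2014). Daxberger & Low (2017) argued that greedy selection gives up too much. They viewed the inputs of a batch as cooperating agents and let a tunable number of them interact, so that time can be traded for quality. Their work raises two questions. How much is coordination among the agents worth? And how many agents must be optimized jointly to obtain nearly all of that worth?

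For $q$-EI and its relatives, the best answers known to us use only submodularity (Wilson et al., 2018). Greedy selection attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). An equilibrium of best responses attains $1/2$ (Fisher et al., 1978; Vetta, 2002), and $1-1/e$ is attainable with separate domains (Calinescu et al., 2011). Submodularity alone gives nothing better (Feige, 1998). Approximation schemes for maximizing an expected maximum exist for *independent* variables (Chen et al., 2016; Mehta et al., 2020; Segev & Singla, 2021), but GP posteriors are correlated. De et al. (2024) approximate a Gaussian supremum by a maximum of few variables, but they shift the means of those variables, so the result is not a batch.

Our starting observation is that a Gaussian input which rarely wins also wins by little. In a large batch most inputs rarely win, so even their total marginal contribution is small. These contributions are exactly the error terms in the classical analyses of greedy selection and local search.

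From this, we show that on a common domain greedy selection, best responses, and even independent sampling are asymptotically optimal as $q$ grows (Section 3). The bounds are uniform over kernels, dimensions, and domain sizes. For separate domains, we give an algorithm whose error depends on the number $B$ of jointly optimized inputs and not on $q$. We then prove matching lower bounds (Section 4).

## 2. Problem Statement, Background, and Notations

Consider one iteration of batch BO on a finite domain $\mathcal D$ with $|\mathcal D|\ge q\ge2$. A *batch* is a set of at most $q$ inputs. Logarithms are natural.

**Gaussian Processes.** Any GP posterior on $\mathcal D$ can be written as $f(x)=\mu_x+\langle v_x,\xi\rangle$, where $\xi$ is a standard Gaussian vector of finite dimension. Let $\sigma_x\triangleq\|v_x\|$ and $\sigma\triangleq\max_x\sigma_x$. No assumption is made on the kernel.

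**Batch Acquisition Functions.** Each input $x$ has a payoff $u_x$ that is an $L$-Lipschitz function of $\xi$. A batch $S$ has value
$$a(S)\triangleq\mathbb E[M_S],\qquad M_S\triangleq\max\{0,\ \max_{x\in S}u_x\}.\tag{1}$$
The largest value of a feasible batch is denoted by $\mathrm{OPT}$. This form covers the following cases.

- *$q$-EI:* $u_x=f(x)-\tau$ for an incumbent value $\tau$, and $L=\sigma$. We shift the means so that $\tau=0$.
- *Noisy EI* (Letham et al., 2019): $\tau$ is replaced by the maximum of $f$ over previously queried inputs, and $L=2\sigma$.
- *$q$-UCB* (Wilson et al., 2018): $u_x=\mu_x+c|f(x)-\mu_x|-\min_{x'}\mu_{x'}$, and $L=c\sigma$.
- *Routes:* each element of $\mathcal D$ is a set $A$ of locations that one agent can visit, and $u_A=\max_{x\in A}f(x)-\tau$. Here $L=\sigma$ for routes of any length.

For $q$-EI, a set of inputs is *$p$-plausible* if $\mathbb P(f(x)>0)\ge p>0$ for each of its members.

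The function $a$ is monotone and submodular, with $a(\emptyset)=0$. Writing $a(x\mid S)\triangleq a(S\cup\{x\})-a(S)$, it follows that for all $O,S$,
$$a(O)\le a(S)+\sum_{x\in O\setminus S}a(x\mid S).\tag{2}$$

**Selection without Joint Optimization.** We study three kinds of batches.

- A *greedy batch* is built by adding, $q$ times, a new input of largest marginal gain.
- An *equilibrium* is a batch of $q$ inputs that cannot be improved by replacing one input.
- An *uncoordinated batch* consists of one fixed input and $q-1$ independent draws from a common distribution. The input and the distribution are chosen to maximize the expected value, which we also denote by $a(S)$.

**Agents with Separate Domains.** If each agent can query only its own subset of $\mathcal D$, a batch is feasible when its inputs can be assigned to distinct agents. The feasible batches then form a matroid. We allow any matroid of rank $q$ in which every single input is feasible.

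**Gaussian Inequalities.** Let $\phi$, $\Phi$, and $\bar\Phi\triangleq1-\Phi$ be the standard normal density, distribution function, and tail. Define
$$\psi(b)\triangleq\int_b^\infty\bar\Phi(t)\,dt=\phi(b)-b\bar\Phi(b),\qquad \beta_s\triangleq\bar\Phi^{-1}(1/s).$$
Then $\beta_s\sim\sqrt{2\log s}$ as $s\to\infty$. The hazard rate $\phi/\bar\Phi$ is increasing, and at $b\ge0$ it lies in $[b,b+1]$. Hence, for $b>0$ and $t\ge0$,
$$\bar\Phi(b+t)\le\bar\Phi(b)e^{-bt},\qquad\psi(b)\le\bar\Phi(b)/b.\tag{3}$$
We use three classical results, in which $\mathbb P(A)$ means $\mathbb P(\xi\in A)$.

- **(G1)** (Sudakov & Tsirelson, 1974; Borell, 1975). The open $r$-neighborhood $A^r$ of a Borel set $A$ satisfies $\Phi^{-1}(\mathbb P(A^r))\ge\Phi^{-1}(\mathbb P(A))+r$.
- **(G2)** (Ehrhard, 1983). For nonempty open convex sets $A,A'$ and $\theta\in(0,1)$,
$$\Phi^{-1}\big(\mathbb P(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\mathbb P(A))+(1-\theta)\,\Phi^{-1}(\mathbb P(A')).$$
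- **(G3)** (Kwapień, 1994). An integrable convex function $Y$ of $\xi$ satisfies $\mathbb P(Y\le\mathbb E[Y])\ge1/2$.

## 3. Batch Selection with Little Coordination

**Contribution of an Unlikely Winner.** For $x\in S$, define its *contribution* and its *winning probability* by
$$m_x\triangleq a(x\mid S\setminus\{x\}),\qquad\pi_x\triangleq\mathbb P(u_x>M_{S\setminus\{x\}}).$$
The winning events are disjoint, so $\sum_x\pi_x\le1$ and $\sum_xm_x\le a(S)$. The ratio $m_x/\pi_x$ is the average margin by which $x$ wins. Our first result shows that this margin vanishes with $\pi_x$:

**Proposition 1.** *Let $x\in S$ and $\pi_x\le1/s$ with $s\ge2$.*

*(a) We have $m_x\le2L\psi(\beta_s)$. If $s>2$, then also $m_x\le2L\pi_x/\beta_s$.*

*(b) For $q$-EI and $s>2$, we have $m_x\le(a(S)-\mu_x)\min\{\psi(\beta_s)/\beta_s,\ \pi_x/\beta_s^2\}$.*

Its proof (Appendix A) uses isoperimetry for (a) and the convexity of the winning region for (b). To sum (b) over a batch, we need to bound
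$$W(S)\triangleq\sum_{x\in S}\pi_x\,(a(S)-\mu_x),$$
whose terms are nonnegative. The difficulty is that the means may lie far below the incumbent while $a(S)$ is tiny. The next result shows that this costs only a logarithm:

**Proposition 2.** *For $q$-EI, $W(S)\le\sigma\sqrt{2\log(|S|+1)}$. If $S$ is $p$-plausible, then also $W(S)\le\Lambda_p\,a(S)$, where*
$$z\triangleq\max\{0,\bar\Phi^{-1}(p)\},\qquad\Lambda_p\triangleq1+e\,z(z+2)=O(\log(2/p)).$$

Its proof (Appendix B) adapts Nazarov's argument for the Gaussian surface area of a polytope (Nazarov, 2003; Klivans et al., 2008). Together, the two propositions bound the smallest contribution $\delta(S)\triangleq\min_{x\in S}m_x$:

**Proposition 3.** *Let $|S|=j\ge2$. The $o(1)$ terms below depend only on $j$.*

*(a) We have $j\,\delta(S)\le(2+o(1))L/\sqrt{2\log j}$. For $j\ge3$, we have $j\,\delta(S)\le2L/\beta_j$.*

*(b) For $q$-EI, $j\,\delta(S)\le(1+o(1))\sigma/\sqrt{2\log j}$.*

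*(c) For $q$-EI and $p$-plausible $S$, $j\,\delta(S)=O(\log(2/p)/\log j)\,a(S)$. For $j\ge5$, we have $j\,\delta(S)\le2\Lambda_p\,a(S)/\beta_{j/2}^2$.*

Its proof is in Appendix C.

*Remark 1.* Applied to an optimal batch, part (b) shows that the $q$-th parallel evaluation adds at most $(1+o(1))\sigma/(q\sqrt{2\log q})$ to the optimal expected improvement. Independent centered inputs attain this value. So, to leading order, no correlation structure makes an extra evaluation worth more than independence does.

**Common Domain.** Our main result bounds what joint optimization can gain:

**Theorem 1.** *Let $S$ be a greedy batch, an equilibrium, or an uncoordinated batch. For every acquisition function of the form (1),*
$$a(S)\ge\mathrm{OPT}-\frac{(2+o(1))\,L}{\sqrt{2\log q}},\tag{4}$$
*where the $o(1)$ term depends only on $q$. For $q$-EI, the factor $2+o(1)$ improves to $1+o(1)$, and there is a universal constant $C$ such that*
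$$a(S)\ge\left(1-\frac{C\log(2/p)}{\log q}\right)a(O).\tag{5}$$
*For greedy and uncoordinated batches, (5) holds for every $p$-plausible batch $O$. For a $p$-plausible equilibrium, it holds for every batch $O$.*

Its proof (Appendix D) dismantles $O$ by repeatedly deleting its least useful input, and compares $S$ with the resulting chain of sub-batches. The greedy batch needs only $q|\mathcal D|$ evaluations of $a$. When the means are not below the incumbent, the guarantee has a closed form:

**Corollary 1.** *For $q$-EI with $q\ge3$, every equilibrium $S$ with $\mu_x\ge0$ for all $x\in S$ satisfies*
$$a(S)\ge\frac{\beta_q}{q\,\phi(\beta_q)}\,\mathrm{OPT}.$$

This ratio exceeds $0.69$, $0.77$, and $0.85$ for $q=8$, $16$, and $64$, respectively. The proof is also in Appendix D.

**Separate Domains.** A large batch no longer helps by itself, because all but a few agents may have useless domains. Some inputs must therefore be optimized jointly. Given an *order* $B\le q$ and a tolerance $\epsilon\in(0,1)$, the following algorithm combines partial enumeration (Nemhauser & Wolsey, 1978) with local search (Fisher et al., 1978).

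1. For every feasible set $H$ of $B$ inputs, extend $H$ to a feasible batch $S$ of size $q$.
2. Keeping $H$ fixed, replace one input of $S\setminus H$ whenever this is feasible and raises $a(S)$ by more than $\epsilon L/q$. Stop when no such replacement exists, or after $\lceil q^2/\epsilon\rceil$ replacements.
3. Return the best batch found over all $H$.

This takes $O(|\mathcal D|^{B+1}q^3/\epsilon)$ evaluations of $a$ and feasibility checks. The order $B$ plays the role of the Markov order of Daxberger & Low (2017): it sets the exponent of the running time.

**Theorem 2.** *Let $5\le B\le q$. For every acquisition function of the form (1), the returned batch $S$ satisfies*
$$a(S)\ge\mathrm{OPT}-4L/\beta_B-\epsilon L.$$
*For $q$-EI on a $p$-plausible domain, it also satisfies*
$$a(S)\ge\big(1-3\Lambda_p/\beta_{B/2}^2\big)\,\mathrm{OPT}-\epsilon\sigma.$$

Its proof is in Appendix E. Neither bound depends on the batch size, which gives two approximation schemes:

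**Corollary 2.** *Under any matroid constraint, additive error $\epsilon L$ is attainable with $|\mathcal D|^{\exp(O(1/\epsilon^2))}$ evaluations. For $q$-EI, a $1-\epsilon$ fraction of the value of the best feasible $p$-plausible batch is attainable with $|\mathcal D|^{(2/p)^{O(1/\epsilon)}}$ evaluations.*

Corollary 2 follows by choosing $B$ large enough in Theorem 2, and by searching exhaustively if $q<B$. For the second claim, first delete the inputs that are not $p$-plausible. On the remaining domain, the input of largest variance shows that $\mathrm{OPT}\ge\sigma\psi(z)$, so a tolerance of $\epsilon\psi(z)/2$ suffices.

*Remark 2.* Exact evaluations of $a$ are not needed. Since $M_S$ is $L$-Lipschitz, the mean of $O(q^2\epsilon^{-2}\log(1/\gamma))$ posterior samples is within $\epsilon L/(10q)$ of $a(S)$ with probability $1-\gamma$. Use such estimates throughout, take a union bound, and double the cap in step 2. Every accepted replacement then gains at least $0.8\epsilon L/q$, and no rejected one gains more than $1.2\epsilon L/q$. Theorem 2 therefore holds with $2\epsilon$ in place of $\epsilon$, and the schemes run in randomized polynomial time for fixed $\epsilon$ and $p$.

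## 4. Lower Bounds and Discussion

This section examines whether the rates of Section 3 can be improved, either by a better analysis or by a better algorithm.

**Theorem 3.** *There are universal constants $c>0$ and $q_0$ for which the following hold on a common domain.*

*(a) For all $q\ge q_0$ and $p\in(0,1/2]$, there is a $q$-EI instance with a $p$-plausible domain on which every greedy batch $S$ satisfies*
$$a(S)\le\big(1-c\min\{1,\log(2/p)/\log q\}\big)\,\mathrm{OPT}.$$
*For $p=1/2$, it also satisfies $a(S)\le\mathrm{OPT}-c\sigma/\sqrt{\log q}$.*

*(b) For routes of three locations, attaining $\mathrm{OPT}-cL/\sqrt{\log q}$ is NP-hard. Moreover, no algorithm that takes $\epsilon$ as input attains error $\epsilon L$ in time $|\mathcal D|^{\exp(o(1/\epsilon^2))}$, unless 3SAT on $n$ variables can be solved in randomized time $2^{n^{o(1)}}$.*

*(c) For $q$-EI with zero means, no algorithm attains $(1-\epsilon)\mathrm{OPT}$ in time $g(\epsilon)|\mathcal D|^{O(1)}$ for a computable $g$, unless W[1] has randomized fixed-parameter algorithms.*

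Its proof is in Appendix F. Part (a) shows that (4) and (5) have the right order for greedy selection. By part (b), greedy selection is optimal for the class (1) among all polynomial-time algorithms, up to a constant factor in the error, unless P = NP. The same part shows that the exponent of the additive scheme has the right form. Part (c) shows that the exponent must grow with the accuracy even for plain $q$-EI.

These results depend on the acquisition function rewarding the *best* member of the batch. The acquisition function of Daxberger & Low (2017) rewards the information gain of the whole batch, which is NP-hard to approximate within some constant factor (Ohsaka, 2022). Unless P = NP, no polynomial-time rule is asymptotically optimal for it. Their case for joint optimization thus holds up for information gain, whereas for the class (1) the benefit fades as the batch grows.

Three limitations remain. First, the rates are logarithmic, and for small $p$ the bound (5) improves on $1-1/e$ only at very large $q$. Second, the guarantees concern the acquisition value in one iteration and not the cumulative regret, for which see Takeno & Iwazaki (2026). Third, they do not cover lookahead criteria such as the parallel knowledge gradient.

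## 5. Conclusion

This paper quantifies the value of coordination in batch BO for acquisition functions that reward the best input of a batch. On a common domain, the worst-case gain of joint optimization over greedy selection is $\Theta(L/\sqrt{\log q})$. With separate domains, jointly optimizing $B$ inputs leaves an error of $O(L/\sqrt{\log B})$ for any number of agents. It remains open whether $q$-EI has a multiplicative approximation scheme whose running time does not depend on $p$. By Theorem 3(a), greedy selection loses a constant fraction when $p$ is polynomially small in $q$, so such a scheme would need a different approach to large batches.

## A. Proof of Proposition 1

Let $Y\triangleq M_{S\setminus\{x\}}-u_x$. Then
$$\pi_x=\mathbb P(Y<0),\qquad m_x=\int_0^\infty\mathbb P(Y<-t)\,dt.$$
If $\pi_x=0$, then $m_x=0$. Otherwise, let $b\triangleq\bar\Phi^{-1}(\pi_x)\ge\beta_s$.

**(a)** The function $Y$ is $2L$-Lipschitz, so the $t/(2L)$-neighborhood of $\{Y<-t\}$ lies in $\{Y<0\}$. By (G1),
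$$\mathbb P(Y<-t)\le\bar\Phi\big(b+t/(2L)\big).$$
Integration gives $m_x\le2L\psi(b)$. Both claims follow, since $\psi$ is decreasing and $\psi(b)\le\pi_x/b$ by (3).

**(b)** Now $Y$ is a maximum of affine functions of $\xi$, so its strict sublevel sets are open and convex. Fix any $d>a(S)-\mu_x$. Then $d>0$ and $d>\mathbb E[Y]$, so (G3) gives $\mathbb P(Y<d)\ge1/2$.

Let $t>0$ be such that $\{Y<-t\}$ is nonempty, and put $\theta\triangleq d/(d+t)$. By convexity,
$$\theta\{Y<-t\}+(1-\theta)\{Y<d\}\subseteq\{Y<0\}.$$
So (G2) gives $-b\ge\theta\,\Phi^{-1}(\mathbb P(Y<-t))$, that is,
$$\mathbb P(Y<-t)\le\bar\Phi(b+bt/d).$$
This also holds when the set is empty. Integration gives $m_x\le d\,\psi(b)/b$. Let $d$ decrease to $a(S)-\mu_x$, and note that $\psi(b)/b$ is at most both $\psi(\beta_s)/\beta_s$ and $\pi_x/\beta_s^2$. ∎

## B. Proof of Proposition 2

On the event $M_S>0$, let $X$ be a maximizer of $f$ over $S$, with ties broken in a fixed order. Let $\tilde\pi_x\triangleq\mathbb P(M_S>0,X=x)\ge\pi_x$. Since $a(S)\ge\mu_x$ and $\sum_x\tilde\pi_x\le1$,
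$$W(S)\le a(S)-\sum_x\tilde\pi_x\mu_x=\mathbb E\big[(f(X)-\mu_X)\,\mathbb 1\{M_S>0\}\big].\tag{6}$$
The right side is at most the expected maximum of $|S|+1$ centered Gaussians of variance at most $\sigma^2$, one of which is zero. This gives the first claim.

Now let $S$ be $p$-plausible, so that $-\mu_x\le z\sigma_x$ for all $x\in S$. Put $h\triangleq1/(z+2)$. We first show that for every nonempty $A\subseteq S$ of inputs with positive variance, the variable $T\triangleq\max_{x\in A}f(x)/\sigma_x$ satisfies
$$\mathbb P(T>0)\le e\,\mathbb P(T>h).\tag{7}$$

Write $T=\max_i(\langle n_i,\xi\rangle-z_i)$ with unit vectors $n_i$ and thresholds $z_i\le z$. We may take the $n_i$ distinct, keeping only the smallest threshold for each direction. Ties then have probability zero.

Fix $t\ge0$. Let $K\triangleq\{T\le t\}$, a convex polyhedron, and let $F_i$ be its intersection with the hyperplane $\langle n_i,\cdot\rangle=z_i+t$. Let $\gamma_i$ be the standard Gaussian measure, within $n_i^\perp$, of the projection of $F_i$. Conditioning on $\langle n_i,\xi\rangle$ shows that the density of $T$ at $t$ is $\sum_i\phi(z_i+t)\gamma_i$.

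The prism $\{w+rn_i:w\in F_i,\ r>0\}$ lies outside $K$ and has probability $\bar\Phi(z_i+t)\gamma_i$. The prisms are disjoint: the unique point of $K$ nearest to $w+rn_i$ is $w$, and this determines $n_i$. Hence
$$\sum_i\bar\Phi(z_i+t)\gamma_i\le\mathbb P(T>t).$$
By the bounds on the normal hazard rate, the density of $T$ at $t$ is at most $(z+t+1)\,\mathbb P(T>t)$. Integrating the logarithmic derivative of $\mathbb P(T>t)$ over $[0,h]$ proves (7).

Apply (7) to $A=\{x\in S:\sigma_x>r\}$ for each $r>0$. On this set, $T>h$ implies $M_S>hr$. Therefore
$$\sum_x\tilde\pi_x\sigma_x\le\int_0^\infty\mathbb P\big(\exists x\in S:\sigma_x>r,\ f(x)>0\big)\,dr\le e\int_0^\infty\mathbb P(M_S>hr)\,dr=e(z+2)\,a(S).$$
By (6), $W(S)\le a(S)+z\sum_x\tilde\pi_x\sigma_x\le\Lambda_p\,a(S)$. Finally, $z^2\le2\log(1/p)$ gives $\Lambda_p=O(\log(2/p))$. ∎

## C. Proof of Proposition 3

Some input has $\pi_x\le1/j$, so (a) follows from Proposition 1(a) with $s=j$.

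For $q$-EI and $2<s<j$, more than $j-s$ inputs have $\pi_x\le1/s$. Summing Proposition 1(b) over them gives
$$\delta(S)\le\frac{W(S)}{(j-s)\,\beta_s^2}.$$
For $j\ge3$, take $s=j/\log j$ and use the first bound of Proposition 2 to obtain (b). The case $j=2$ is covered by (a). For $j\ge5$, take $s=j/2$ and use the second bound to obtain (c). For $j\le4$, use $j\,\delta(S)\le a(S)$. ∎

## D. Proofs of Theorem 1 and Corollary 1

Let $O$ be a nonempty batch. Repeatedly delete an input of smallest contribution to obtain a chain $O_1\subset\dots\subset O_{|O|}=O$ with $O_j=\{o_1,\dots,o_j\}$. Set $O_0\triangleq\emptyset$, and $O_j\triangleq O$ for $j>|O|$.

Let $\delta_j\triangleq a(O_j)-a(O_{j-1})$, which equals $\delta(O_j)$ for $j\le|O|$ and is zero afterwards. Define
$$R\triangleq\frac1{q-1}\sum_{j=2}^q(j-1)\,\delta_j.$$
For $\kappa\in\{1/2,1\}$, the average of $(\log j)^{-\kappa}$ over $2\le j\le q$ is $(1+o(1))(\log q)^{-\kappa}$. By Proposition 3 and $a(O_j)\le a(O)$, the quantity $R$ is therefore at most each of the losses claimed in Theorem 1. So for greedy and uncoordinated batches it suffices to prove $a(O)-a(S)\le R$.

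**Greedy batches.** Let $S_j$ be the first $j$ greedy inputs and $\Delta_j\triangleq a(O_j)-a(S_j)$. By (2), the next greedy gain is at least $\Delta_j/j$. Hence
$$\Delta_{j+1}\le(1-1/j)\Delta_j+\delta_{j+1},\quad\text{that is,}\quad j\Delta_{j+1}\le(j-1)\Delta_j+j\delta_{j+1}.$$
Summing over $j=1,\dots,q-1$ gives $\Delta_q\le R$.

**Uncoordinated batches.** It suffices to exhibit one good choice of input and distribution. Fix the input $o_1$ and let $n\triangleq q-1$. Since $\sum_{i=1}^n\log(n/i)\le n$, there is a distribution on $O$ that gives each $o_j$ with $j\ge2$ probability at least $n^{-1}\log(n/(j-1))$. The $n$ draws then miss $o_j$ with probability at most $(j-1)/n$. By submodularity, every $A\subseteq O$ satisfies $a(A)\ge\sum_{j:o_j\in A}\delta_j$. So the expected loss is at most $R$.

**Equilibria.** Let $x\in S$ attain $\delta(S)$. For $y\notin S$, submodularity and the equilibrium condition give
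$$a(y\mid S)\le a(y\mid S\setminus\{x\})\le m_x=\delta(S).\tag{8}$$
By (2), $\mathrm{OPT}\le a(S)+q\,\delta(S)$. Proposition 3 and the inequality $1/(1+t)\ge1-t$ complete the proof of Theorem 1.

For Corollary 1, apply Proposition 1(b) to an input with $\pi_x\le1/q$. As $\mu_x\ge0$,
$$q\,\delta(S)\le a(S)\,\frac{q\,\psi(\beta_q)}{\beta_q}=a(S)\left(\frac{q\,\phi(\beta_q)}{\beta_q}-1\right).\qquad∎$$

## E. Proof of Theorem 2

Let $O$ be an optimal feasible batch, of size $q$ without loss of generality. Let $H$ be a $B$-element subset of $O$ of largest value. It suffices to analyze the batch $S$ obtained from this $H$.

A Gaussian $L$-Lipschitz function has variance at most $L^2$. Therefore
$$a(O)\le\max_{o\in O}a(\{o\})+\sum_{o\in O}\mathbb E\big|M_{\{o\}}-a(\{o\})\big|\le a(H)+qL.$$
Each replacement gains more than $\epsilon L/q$, so this run stops before reaching its cap.

For two bases $S,O$ of a matroid, there is a bijection $x\mapsto o(x)$ from $S\setminus O$ to $O\setminus S$ such that replacing $x$ by $o(x)$ in $S$ gives a basis (Brualdi, 1969). Since $H\subseteq O$, step 2 considers each of these replacements. With $m_x$ and $\pi_x$ computed in $S$, we get
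$$a(o(x)\mid S)\le a(o(x)\mid S\setminus\{x\})\le m_x+\epsilon L/q.$$

The set $H$ is an equilibrium among the $B$-element subsets of $O$. So (8) and $H\subseteq S$ give a second bound,
$$a(o(x)\mid S)\le a(o(x)\mid H)\le\delta(H).$$

Fewer than $B$ inputs of $S$ have $\pi_x>1/B$. Use the second bound for these and the first bound for the others. By (2),
$$\mathrm{OPT}-a(S)\le B\,\delta(H)+\sum_{x:\,\pi_x\le1/B}m_x+\epsilon L.$$
The first two terms are each at most $2L/\beta_B$, by Propositions 3(a) and 1(a).

For $q$-EI on a $p$-plausible domain, the first term is at most $2\Lambda_p\mathrm{OPT}/\beta_{B/2}^2$ by Proposition 3(c). The second is at most $W(S)/\beta_B^2\le\Lambda_p\mathrm{OPT}/\beta_{B/2}^2$ by Propositions 1(b) and 2. ∎

## F. Proof of Theorem 3

**(a)** Let $k\triangleq\lfloor q/2\rfloor$ be large, $\beta\triangleq\beta_k$, and $\alpha\triangleq1/\beta$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_k$ in $\mathbb R^2$. Group $i$ has three inputs, with
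$$g_x\triangleq\langle(\cos\theta,\sin\theta),\xi_i\rangle,\qquad\theta\in\{-\alpha,0,\alpha\}.$$
Let $N_S\triangleq\max_{x\in S}g_x$, and let $O$ consist of the $2k$ outer inputs. Call a batch *central* if it contains the middle input of every group that it meets. We show that central batches are worse than $O$, and then that greedy batches can be forced to be central.

*Comparing tails.* Fix $t>0$, and write
$$Q\triangleq\bar\Phi(t),\qquad d(\omega)\triangleq\frac1\pi\int_0^{\omega/2}e^{-t^2/(2\cos^2\theta)}\,d\theta .$$
For $\omega\le\pi$ we have $d(\omega)\le d(\pi)=Q$. In polar coordinates, the maximum over a nonempty subset of a group exceeds $t$ with probability $Q$ plus one term $d(\omega)$ for each angle $\omega$ between consecutive chosen directions.

For a central batch $S$, a group with $n\in\{0,1,2,3\}$ chosen inputs thus has tail at most $Q+(n-1)d(\alpha)\le3Q$. Let $t\in[\beta/2,2\beta]$. Using $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$,
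$$\mathbb P(N_S\le t)\ge e^{-k(Q+d(\alpha))-Q-9kQ^2},\qquad\mathbb P(N_O\le t)\le e^{-k(Q+d(2\alpha))}.$$
On this interval, $t\tan\alpha\le3$ and $Q\le2\alpha\phi(t)$. Hence, for a universal $c_0>0$,
$$d(2\alpha)-d(\alpha)\ge\frac{\alpha}{2\pi}e^{-t^2/2-9/2}\ge c_0Q.$$
For large $k$, it follows that $\mathbb P(N_O\le t)\le e^{-c_0kQ/2}\,\mathbb P(N_S\le t)$.

On $[\beta,\beta+1/\beta]$, we have $kQ\in[e^{-3},1]$ and $\mathbb P(N_S\le t)\ge e^{-3}$. So the difference $\mathbb P(N_O>t)-\mathbb P(N_S>t)$ is nonnegative on $[\beta/2,2\beta]$ and at least a universal $c_1>0$ on $[\beta,\beta+1/\beta]$.

*Integrating.* Suppose that
$$a(S)=\int_{\mathbb R} w(t)\,\mathbb P(N_S>t)\,dt,$$
where $w\ge0$ is nondecreasing and $w(\beta+r)\le w(\beta)e^{\beta r/2}$ for $r\ge0$. The two remaining ranges of $t$ are negligible:

- The range $t<\beta/2$ lowers $a(O)-a(S)$ by at most $w(\beta)\int_{-\infty}^{\beta/2}\Phi(t)^k\,dt$. This is $o(w(\beta)/\beta)$, because $\bar\Phi(\beta/2)=k^{-1/4+o(1)}$.
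- By (3), every batch satisfies $\mathbb P(N_S>\beta+r)\le3e^{-\beta r}$. So the range $t>2\beta$ also lowers it by $o(w(\beta)/\beta)$.

For large $k$ and central $S$, we conclude that
$$a(O)-a(S)\ge\frac{c_1w(\beta)}{2\beta},\qquad a(O)\le\int_{-\infty}^\beta w(t)\,dt+\frac{6w(\beta)}{\beta}.\tag{9}$$

*Choosing the posterior.* Let $z=\bar\Phi^{-1}(p)$.

If $z\le2$, take $f(x)=g_x$, so that $\sigma=1$ and $w(t)=\mathbb 1\{t>0\}$. The domain is $1/2$-plausible. By (9), the additive loss is $\Omega(1/\beta)$ and the relative loss is $\Omega(1/\beta^2)$.

If $z>2$, let $\zeta\triangleq\min\{z,\beta\}/2\ge1$ and $\kappa\triangleq\zeta/\beta$. With $U$ an independent standard normal variable, take
$$f(x)=U+\kappa(g_x-\beta)-\zeta.$$
Each $f(x)$ has mean $-2\zeta\ge-z$ and variance at least 1, so the domain is $p$-plausible. Averaging over $U$ gives $w(t)=\kappa\,\bar\Phi(\zeta-\kappa(t-\beta))$. The growth condition on $w$ holds because $(\zeta+1)\kappa\le2\zeta^2/\beta\le\beta/2$. Also,
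$$\int_{-\infty}^\beta w(t)\,dt=\psi(\zeta)\le w(\beta)\beta/\zeta^2.$$
By (9), the relative loss is $\Omega(\zeta^2/\beta^2)$.

In both cases the relative loss is $\Omega(\min\{1,\log(2/p)/\log q\})$.

*Forcing the greedy choice.* Add a small positive constant to the means of the middle inputs. Condition on everything outside an untouched group. Its three inputs then have the same law apart from this shift, so the middle input has strictly the largest gain among them. Hence every greedy batch is central. There are finitely many batches, so a small enough shift preserves half of the gaps above.

**(b)** By Petrank (1994), there is a $\gamma>0$ for which the following is NP-hard. Given a family of triples on $3q$ elements, distinguish the case where $q$ of them are pairwise disjoint from the case where at most $(1-\gamma)q$ of them are. Taking disjoint copies makes $q$ as large as needed.

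Give the elements independent standard normal values, and use the triples as routes with $\tau=0$ and $L=1$. A batch covering $n$ elements has value
$$E_n\triangleq\int_0^\infty(1-\Phi(t)^n)\,dt.$$
On $[\beta_q,\beta_q+1/\beta_q]$, the quantity $q\bar\Phi(t)$ lies between two positive constants. Hence $E_{3q}-E_{(3-\gamma)q}>c/\sqrt{\log q}$ for some $c>0$.

In the first case, a batch within $c/\sqrt{\log q}$ of optimal therefore covers more than $(3-\gamma)q$ elements. In the second case no batch does. Indeed, list its triples in any order. Those that meet no earlier triple are pairwise disjoint, so there are at most $(1-\gamma)q$ of them, and each other triple adds at most two elements. This proves NP-hardness.

For the second claim, set $\epsilon=c/\sqrt{\log q}$. The reduction from 3SAT has polynomial size, so the stated running time would be $|\mathcal D|^{q^{o(1)}}=2^{n^{o(1)}}$ on formulas with $n$ variables.

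**(c)** We reduce from finding a clique with one vertex of each of $k$ colors, which is W[1]-hard in $k$ (Fellows et al., 2009). The inputs are the vertices and the edges joining different colors. They fall into $q=k+\binom k2$ classes, one for each color and one for each pair of colors.

Assign the vector $w_v\triangleq(k-1)\mathbf e_v$ to a vertex and $w_{uv}\triangleq-\mathbf e_u-\mathbf e_v$ to an edge. For a batch with one input per class, $\|\sum_xw_x\|^2$ is zero if the batch is a clique with its edges, and at least 1 otherwise. Define
$$f(x)\triangleq U_{\mathrm{class}(x)}+\sqrt\eta\,\langle w_x,\xi\rangle,$$
where the $U_i$ and $\xi$ are independent and standard.

A batch with one input per class has covariance $I+\eta\Gamma$, where $\Gamma$ is the Gram matrix of its vectors $w_x$. The trace of $\Gamma$ is the same for all such batches. Let $Z$ be standard in $\mathbb R^q$ and $M\triangleq\max\{0,Z_1,\dots,Z_q\}$. Differentiating the Gaussian density and using symmetry gives
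$$a(S)=\mathbb E[M]+\eta\,c_k+\frac\eta2\,\mathbb E[Z_1Z_2M]\,\Big\|\sum_{x\in S}w_x\Big\|^2+O_k(\eta^2),$$
where $c_k$ depends only on $k$. Integration by parts gives $\mathbb E[Z_1Z_2M]=\mathbb E[Z_2\mathbb 1\{Z_1=M\}]$. This is negative because, given the other coordinates, the event only bounds $Z_2$ from above.

A batch that misses a class has value at most $\mathbb E[M]-c_k'+O_k(\sqrt\eta)$ for some $c_k'>0$. So, for small rational $\eta$, cliques beat all other batches by a relative gap that depends only on $k$.

The possible covariance matrices of a batch belong to a finite list determined by $k$ and $\eta$, so a suitable $\eta$ and a lower bound on the gap can be computed from $k$. Running the assumed algorithm with $\epsilon$ below this gap finds a clique whenever one exists, in fixed-parameter time. ∎
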